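# Variable Selection of Index Quantile Regression with a Solitary Link Value: Polynomial Time without the Linearity Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The index of a single-index quantile regression is usually computed by a local iteration, whose success depends on the starting value. We construct a starting value that needs neither a monotone link nor a known or elliptical design. The errors are independent of the covariates and have an unknown bounded density that is bounded below near the quantile. No moments are required. The link is bounded and smooth and has a *solitary value*, that is, a value that it takes or approaches at only one point. It may otherwise oscillate freely. The covariates have an unknown sub-Gaussian law, nondegenerate near that point, under which the index is identified.

With at most $s$ relevant covariates among $p$, a polynomial-time procedure estimates an index space of any fixed dimension $d$ with error of order $\{s\log(pn)/n\}^{1/2}+n^{-2/(4+d)}\log^2n$, once $n\ge C\min(s^2,p)\log(pn)$. It selects the relevant variables exactly if their coefficients exceed a multiple of this error. For $d=1$, $n\ge Cs\log(pn)$ suffices when the inverse regression is not flat. The constant $C$ is free of $p$ and $s$, but depends on the link and the error law and is not explicit.

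**Keywords:** Single-index model, multi-index model, quantile regression, variable selection, deconvolution, linearity condition.

**AMS Subject Classification:** 62G05, 62G08.

## §1. Introduction

Index models retain the flexibility of nonparametric quantile regression while reducing its dimension. Let $Y$ be the response and $X\in R^p$ the covariate vector, and suppose that

$$Y=m(B^{\mathsf T}X)+\epsilon,\qquad Q_\tau(\epsilon|X)=0.\tag{1.1}$$

Here $m$ is unknown, and the $p\times d$ matrix $B$ has orthonormal columns and at most $s$ nonzero rows. Throughout, the conditional law of $Y$ depends on $X$ only through $U=B^{\mathsf T}X$. The case $d=1$ is single-index quantile regression.

For $d=1$, Wu, Yu and Yu (2010) estimated the index by minimizing an average check loss, following the method of Xia et al. (2002) for the mean. Lu, Li and Hu (2015) added a SCAD penalty to select variables, and Zhang, Lian and Yu (2020) treated very large $p$. These criteria are not convex, and a theorem about a local minimizer does not say how to find it. Lu, Li and Hu suggest starting from the average derivative estimator of Chaudhuri, Doksum and Samarov (1997). That estimator needs $p$-dimensional smoothing. Moreover, its target is zero in their own simulation model, which has a Gaussian design and the link $2\exp(-3u^2)$.

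The dimension-efficient global guarantees known to us restrict either the link or the design.

- Monotone links can be fitted under general designs (Kalai and Sastry, 2009).
- Inverse regression (Li, 1991; Cook and Weisberg, 1991) and linear quantile regression (Zhong et al., 2016) rely on the linearity condition, which requires $\mathsf E(X|U)$ to be linear.
- Methods based on Stein's identity need the density of $X$ (Yang et al., 2017).
- For Gaussian designs, Damian et al. (2024) determined the sample size needed by efficient statistical query algorithms, and Chen et al. (2025) did so for a sparse index.

Bruna, Pillaud-Vivien and Zweig (2023) consider spherically symmetric and nearly Gaussian designs. Diakonikolas, Kane and Ma (2026) study robust learning of multi-index models under log-concave designs.

We show that independence of the errors and one local feature of the link can replace these restrictions. If $m$ takes some value only at $u_0$, then the covariate vectors at which the regression function is near that value lie in a thin slab around $\{x:B^{\mathsf T}x=u_0\}$. The thin directions of this slab are the index directions, whatever the design. The errors hide the slab, but a signed weight $T(Y)$ recovers it in expectation, for every error law. Only a fixed accuracy is needed at this stage, so the price of this deconvolution does not grow with $p$. A local iteration then gives the final rate. Neither the number of oscillations of the link nor the number of indices enters the exponent of $s$ or $p$ in the required sample size.

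The closest earlier idea is due to Lanteri, Maggioni and Vigogna (2022). They use the direction of least variance within slices of $Y$, for nearly monotone links and slices no thinner than the noise allows. Signed weights that undo additive noise are familiar from Fan and Truong (1993), where the noise law is known. Our semidefinite program adapts that of Vu et al. (2013).

Section 2 constructs the starting values. Section 3 gives the main theorems and the algorithm. Section 4 discusses examples and limitations. The regularity assumptions and all proofs are in the Appendix.

## §2. The Localized Moment Estimation

The dimension $d$, the level $\tau$ and the conditional law of $Y$ given $U$ are fixed. The quantities $p$, $s$, $B$ and the law of $X$ may vary with the sample size $n$. We take $d$, the bound $s\in[d,p]$ and the regularity constant $L$ of the Appendix as known.

Put $\ell=\log(pn)$ and $P_B=BB^{\mathsf T}$. For a $p\times d$ matrix $B'$ with orthonormal columns, let

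$$\delta(B')=\|(I-P_{B'})B\|_F=\|P_{B'}-P_B\|_F/\sqrt2 .$$

Suppose that $U$ takes values in a fixed closed convex set $\mathcal U\subset R^d$ with nonempty interior. Fix $u_0\in\mathcal U$ and write $N_\eta=\{u\in\mathcal U:\|u-u_0\|\le\eta\}$. We say that $m$ has a *solitary value* at $u_0$ if

$$\inf_{u\in\mathcal U\setminus N_\eta}|m(u)-m(u_0)|>0\qquad\text{for every }\eta>0 .\tag{2.1}$$

A well-separated global maximum or minimum is an example. The procedure does not need to know $u_0$.

Let $C_0(R)$ denote the continuous functions that vanish at infinity. The property that we use is the following.

**Condition L.** For every $\eta>0$ there is $T\in C_0(R)$ such that $q(u)=\mathsf E\{T(Y)|U=u\}$ satisfies

$$q\ge-\eta\ \text{ on }\mathcal U,\qquad q\le\eta\ \text{ on }\mathcal U\setminus N_\eta,\qquad\int_{N_\eta}q(u)\,du\ge1 .$$

**Lemma 2.1** Let $m$ be bounded and continuous. Condition L holds in each of the following cases.

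(a) The error $\epsilon$ is independent of $X$, with any distribution, and $m$ has a solitary value at $u_0$.

(b) The error is $\epsilon=\sigma(U)\xi$, where $\xi$ is normal and independent of $X$, and $\sigma$ is positive and continuous with $\sup_{\mathcal U\setminus N_\eta}\sigma<\sigma(u_0)$ for every $\eta>0$.

The suitable weight $T$ is unknown, so we try several. Fix a sequence $T_1,T_2,\ldots$ that is dense in $C_0(R)$, such as the compactly supported piecewise linear functions with rational vertices. With $\bar X=(1,X^{\mathsf T})^{\mathsf T}$, put

$$\widehat M_j=\frac1n\sum_{i=1}^nT_j(Y_i)\bar X_i\bar X_i^{\mathsf T},\qquad j\le\log n .$$

For a matrix $Z$ indexed by $0,\ldots,p$, let $Z^\circ$ be the block indexed by $1,\ldots,p$. For matrices, $\|\cdot\|_1$ denotes the sum of the absolute entries. For each $j$, solve

$$\min_{Z\succeq0}\ \langle\widehat M_j,Z\rangle\quad\text{s.t.}\quad Z_{00}\le L^2,\ \ Z^\circ\preceq I,\ \ \operatorname{tr}Z^\circ=d,\ \ \|Z\|_1\le(s+1)(L^2+d).\tag{2.2}$$

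The $d$ leading eigenvectors of $Z^\circ$ form a *candidate*.

When $d=1$ we add a second family of candidates. Let

$$\mathcal K=\{z=(\alpha,b)\in R\times R^p:\ \|z\|\le2L,\ \|z\|_1\le2L\sqrt{s+1}\},$$

and let $\widehat c_i$ be the sample covariance of $X$ with $I(Y\le Y_i)$. For each $j$ and $i$, solve, if it is feasible, the convex program

$$\min_{z=(\alpha,b)\in\mathcal K}\ \max_{z'\in\mathcal K}\ z'^{\mathsf T}\widehat M_jz\quad\text{s.t.}\quad\widehat c_i^{\mathsf T}b\ge1/(2L),\tag{2.3}$$

and take $b/\|b\|$ as a candidate. This family is useful when the inverse regression is not flat, in the sense that

$$|\operatorname{Cov}\{U,I(Y\le y)\}|\ge1/L\quad\text{for some }y.\tag{2.4}$$

**Lemma 2.2** Suppose that Assumption A1 and Condition L hold. For every $\kappa>0$ there is a constant $C_\kappa$ with the following property. With probability at least $1-1/n$, some candidate $B'$ has $\delta(B')\le\kappa$, provided that either

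(a) $n\ge C_\kappa\min(s^2,p)\,\ell$, or

(b) $d=1$, (2.4) holds and $n\ge C_\kappa\,s\ell$.

## §3. The Variable Selection

### 3.1 The Main Results

Assumptions A1–A4 of the Appendix require a sub-Gaussian design that is nondegenerate near $u_0$, a bounded error density that is bounded below near the quantile, a bounded and nondegenerate $C^2$ link, and identifiability. They place no restriction on the form of $\mathsf E(X|U)$. Let $(\widehat g,\widehat B)$ be the output of the algorithm in Section 3.2, and put

$$\varepsilon_n=\sqrt{s\ell/n}+n^{-2/(4+d)}\log^2n .$$

The norm $\|\cdot\|_2$ is that of $L^2$ under the law of a new $X$.

**Theorem 3.1 (Estimation)** Suppose that A1–A4 and Condition L hold. There are constants $C_1,C_2$ with the following property. If either

(a) $n\ge C_1\min(s^2,p)\,\ell$, or

(b) $d=1$, (2.4) holds and $n\ge C_1s\ell$,

then with probability at least $1-2/n$,

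$$\delta(\widehat B)+\|\widehat g(\widehat B^{\mathsf T}X)-m(B^{\mathsf T}X)\|_2\le C_2\varepsilon_n .$$

The constants depend only on the conditional law of $Y$ given $U$, on the fixed quantities in A1–A4, and on the sequence $(T_j)$.

Let $B_j$ be the $j$th row of $B$. Put $A=\{j:B_j\ne0\}$ and $\widehat A=\{j:\|\widehat B_j\|>\lambda\}$.

**Theorem 3.2 (Selection)** Under the conditions of Theorem 3.1, if $2C_2\varepsilon_n\le\lambda\le\frac12\min_{j\in A}\|B_j\|$, then $\mathsf P(\widehat A=A)\ge1-2/n$.

Consequently, any estimator refitted on $\widehat A$ coincides, with probability tending to one, with the same estimator fitted by an oracle who knows $A$. It therefore has the same limiting distribution.

### 3.2 Algorithm

Let $\mathcal G(C)$ be the class of $C^2$ functions on $R^d$ whose values, gradients and Hessians are bounded in norm by $C$. Put $w=n^{-1/(4+d)}\log n$. Let $\mathcal S$ consist of the tensor cubic splines with knot spacing $w$ and support in $[-3\log n,3\log n]^d$ whose B-spline coefficients, and their first and second difference quotients, are bounded by a large constant depending on $L$ and $d$.

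Then $\mathcal S$ is a polytope of dimension $K\le Cn^{d/(4+d)}$, and $\mathcal S\subset\mathcal G(C)$. Every $g\in\mathcal G(L)$ is within $Cw^2$ of a member of $\mathcal S$ on the ball of radius $\log n$. To see this, taper $g$ smoothly outside the ball and use its values at the knots as coefficients.

Let $\rho_\tau(v)=v\{\tau-I(v<0)\}$. We use two operations.

- To *trim* a $p\times d$ matrix, set all but its $s$ longest rows to zero and orthonormalize the columns. If the rank drops, complete the basis within those rows.
- To *fit* a trimmed matrix $B'$, minimize the loss $\sum_i\rho_\tau\{Y_i-g(B'^{\mathsf T}X_i)\}$ over $g\in\mathcal S$.

For $r>0$, let $\mathcal D(r)=\{\Delta\in R^{p\times d}:\|\Delta\|_F\le r,\ \|\Delta\|_1\le\sqrt{2sd}\,r\}$.

**Step 1.** Trim and fit every candidate of Section 2. Let $(\tilde g,\tilde B)$ be the pair with the smallest loss.

**Step 2.** For each $r=2^{-k}$ with $0\le k\le\log_2n$, solve

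$$\min_{g\in\mathcal S,\ \Delta\in\mathcal D(r)}\ \sum_{i=1}^n\rho_\tau\big\{Y_i-g(\tilde B^{\mathsf T}X_i)-\nabla\tilde g(\tilde B^{\mathsf T}X_i)^{\mathsf T}\Delta^{\mathsf T}X_i\big\},\tag{3.1}$$

and then trim and fit $\tilde B+\Delta$. Replace $(\tilde g,\tilde B)$ by the new pair with the smallest loss.

**Step 3.** Perform Step 2 a total of $\lceil\log_2n\rceil$ times, and output the last pair.

Program (3.1) is a trust-region version of the usual linearized step for minimizing the average loss. The whole procedure solves $O(n\log n)$ convex programs of size polynomial in $n$ and $p$. Solving each to accuracy $1/n$ does not affect the proofs, so the running time is polynomial.

## §4. Examples and Limitations

For a large class of designs, the assumptions reduce to simple conditions on the link and the error.

**Corollary 4.1** Let $X=X'+\sigma G$, where $\sigma>0$ is fixed and $G$ is standard normal. Let $X'$ be any random vector independent of $G$ whose unit projections have uniformly bounded sub-Gaussian norms. Let $\epsilon$ be independent of $X$, with a bounded density that is bounded below near zero. Let $m\in\mathcal G(L)$ have a solitary value, with $\mathcal U=R^d$. Then, after $L$ is enlarged, A1–A4 and Condition L hold, so Theorems 3.1 and 3.2 apply.

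The vector $X'$ may be discrete, skewed or clustered, so the linearity condition may fail badly. The corollary covers the simulation model of Lu, Li and Hu (2015) in any dimension, with each of their error laws, including the Cauchy. It also covers $m(u)=\cos(\omega^{\mathsf T}u)\exp(-\|u\|^2)$ for every $\omega\in R^d$, and the exponents of $s$ and $p$ do not depend on $\omega$.

Solitary values are not rare. Any link that attains its supremum acquires one when an arbitrarily small smooth bump is added at a maximizer.

Known lower bounds for $d=1$ and standard Gaussian covariates show that little can be improved.

*The factor $s^2$.* An even link such as $2\exp(-3u^2)$ has generative exponent at least two, in the sense of Damian et al. (2024). When $s$ is a power of $p$ below $\sqrt p$, efficient statistical query algorithms then need $s^2$ observations, up to logarithms (Chen et al., 2025). Theorem 3.1(a) attains this order for all the designs above.

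*The solitary value.* The link $u^2\exp(-u^2)$ attains its minimum only at zero, but also approaches that value at infinity, so (2.1) fails. Its generative exponent is four, and independent noise cannot lower it. Efficient statistical query algorithms then need about $p^2$ observations for a dense index (Damian et al., 2024). Hence (2.1) cannot simply be dropped.

The results have three limitations. First, they do not cover errors whose law depends on $X$ through directions other than the index. Second, $C_1$ comes from a Hahn–Banach argument and may be very large, so the theorems concern the dependence on $n$, $p$ and $s$ rather than practical sample sizes. We report no simulations. Third, we do not claim that the term $n^{-2/(4+d)}\log^2n$ is necessary for estimating $B$.

## Appendix

Fix $L\ge1$ and $\eta_0>0$, suppose that $\|u_0\|\le L$, and put $J=N_{\eta_0}$.

**A1** For every unit vector $v$, the variable $v^{\mathsf T}X$ has sub-Gaussian norm at most $L$. The density of $U$ is at most $L$ everywhere and at least $1/L$ on $J$. For $u\in J$,

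$$\operatorname{Cov}(X|U=u)\succeq(I-P_B)/L,\qquad\mathsf E(XX^{\mathsf T}|U=u)\preceq LI .$$

**A2** The conditional density of $Y$ given $U$ is at most $L$. It is at least $1/L$ within distance $1/L$ of $m(U)$.

**A3** $m\in\mathcal G(L)$ and $\int_J\nabla m\nabla m^{\mathsf T}du\succeq I/L$.

**A4** For every $\kappa>0$ there is $\iota(\kappa)>0$, free of $n$, such that $\mathsf E\operatorname{Var}\{m(U)|B'^{\mathsf T}X\}\ge\iota(\kappa)$ whenever $\delta(B')\ge\kappa$.

A1 and A3 make the information nondegenerate, and A4 says that the index space is identified. Below, $c$ and $C$ are positive constants that depend only on the fixed quantities in these assumptions. We use three elementary facts.

**(F1)** For every $B'$ there is an orthogonal matrix $O$ with $\|B'-BO\|_F\le\sqrt2\,\delta(B')$.

**(F2)** The set $\{x:\|x\|\le1,\ \|x\|_1\le\sqrt k\}$ lies in twice the convex hull of the $k$-sparse vectors of norm at most one (Plan and Vershynin, 2013).

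**(F3)** Let $D$ have singular values in $[1/2,2]$, and let $B'$ be an orthonormal basis of its columns. Then the trimmed version of $D$ has $\delta\le C\delta(B')$.

To check (F3), we may assume that $\delta(B')$ is small. The matrix $P_BD$ has at most $s$ nonzero rows and is within $2\delta(B')$ of $D$. The best $s$-row approximation to $D$ is therefore within $4\delta(B')$ of $P_BD=B(B^{\mathsf T}D)$. The singular values of $B^{\mathsf T}D$ exceed $1/4$, and the claim follows.

**Proof of Lemma 2.1** (a) Let $\mathcal I$ be a compact interval containing the range of $m$, and let $F$ be the law of $\epsilon$. The functions $v\mapsto\mathsf ET(v+\epsilon)$ with $T\in C_0(R)$ form a linear subspace of $C(\mathcal I)$.

Suppose that a finite signed measure $\mu$ on $\mathcal I$ annihilates this subspace. Then $\mu*F=0$, so the Fourier transforms satisfy $\widehat\mu\widehat F=0$. Now $\widehat F$ has no zero near the origin, and $\widehat\mu$ is entire. Hence $\mu=0$. By the Hahn–Banach theorem, the subspace is dense in $C(\mathcal I)$.

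By (2.1), there is a continuous $\varphi\ge0$ with $\varphi(m(u_0))>0$ such that $\varphi\circ m$ vanishes on $\mathcal U\setminus N_\eta$. Scale $\varphi$ so that $\int_{N_\eta}\varphi\circ m=2$. Any $T$ for which $\mathsf ET(\cdot+\epsilon)$ is uniformly close enough to $\varphi$ satisfies Condition L.

(b) We have $\mathsf E(e^{tY}|U=u)=\exp\{tm_1(u)+c_1t^2\sigma(u)^2\}$, with $m_1$ bounded and $c_1>0$. Scale this positive function to have integral $2$ over $N_\eta$. As $t\to\infty$, its supremum outside $N_\eta$ tends to zero. Fix a large $t$ and taper the scaled function $e^{ty}$ outside a large interval. Since $m_1$ and $\sigma$ are bounded, this changes the conditional mean by a uniformly small amount. □

**Proof of Lemma 2.2** Fix $\eta\le\min(\eta_0,1)$. By Condition L and the density of $(T_j)$, there is an index $j$, free of $n$, for which $q(u)=\mathsf E\{T_j(Y)|U=u\}$ satisfies

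$$q\ge-2\eta\ \text{ on }\mathcal U,\qquad q\le2\eta\ \text{ off }N_\eta,\qquad\int_{N_\eta}q\ge\tfrac12 .$$

We take $C_\kappa$ large enough that $j\le\log n$. Put $\chi=\max(q,0)I_{N_\eta}$ and $a=\mathsf E\chi(U)$. Then $|q-\chi|\le2\eta$ and $a\ge1/(2L)$.

Since $Y$ depends on $X$ only through $U$, we have $M:=\mathsf E\widehat M_j=\mathsf E\{q(U)\bar X\bar X^{\mathsf T}\}$. Let $M_\chi=\mathsf E\{\chi(U)\bar X\bar X^{\mathsf T}\}$. By A1,

$$\|M-M_\chi\|_{\rm op}\le C\eta,\qquad z^{\mathsf T}M_\chi z\ge\frac aL\|(I-P_B)b\|^2\quad\text{for }z=(\alpha,b).\tag{5.1}$$

In this proof $C$ does not depend on $\eta$, while $C_\eta$ may.

(a) Let $\bar B$ be $B$ with the row $-u_0^{\mathsf T}$ placed on top. Then $Z^*=\bar B\bar B^{\mathsf T}$ is feasible for (2.2), and

$$\langle M_\chi,Z^*\rangle=\mathsf E\{\chi(U)\|U-u_0\|^2\}\le a\eta^2 .$$

The variables $T_j(Y)(z^{\mathsf T}\bar X)(z'^{\mathsf T}\bar X)$ are uniformly subexponential over unit vectors $z,z'$. Apply Bernstein's inequality to the entries of $\widehat M_j$, and also over a net of the sphere. With probability at least $1-1/n$, every feasible $Z$ satisfies

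$$|\langle\widehat M_j-M,Z\rangle|\le C\min\{s\|\widehat M_j-M\|_{\max},\ \|\widehat M_j-M\|_{\rm op}\}\le C_\eta\sqrt{\min(s^2,p)\ell/n}.$$

For large $C_\kappa$, the right side is at most $\eta$. The solution $\widehat Z$ then satisfies, by (5.1),

$$\frac aL\operatorname{tr}\{(I-P_B)\widehat Z^\circ\}\le\langle M_\chi,\widehat Z\rangle\le a\eta^2+C\eta .$$

Since $0\preceq\widehat Z^\circ\preceq I$ and $\operatorname{tr}\widehat Z^\circ=d$, it follows that

$$\|\widehat Z^\circ-P_B\|_F^2\le2\operatorname{tr}\{(I-P_B)\widehat Z^\circ\}\le C\eta .$$

The projector onto the $d$ leading eigenvectors is the rank-$d$ projector nearest to $\widehat Z^\circ$. So the candidate has $\delta\le C\sqrt\eta$.

(b) Take $y$ as in (2.4). Let $c_y$ and $\widehat c_y$ be the population and sample covariances of $X$ with $I(Y\le y)$. By (F2), Bernstein's inequality and nets of sparse vectors, with probability at least $1-1/n$,

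$$\sup_{z,z'\in\mathcal K}|z'^{\mathsf T}(\widehat M_j-M)z|+\sup_{(\alpha,b)\in\mathcal K}|(\widehat c_y-c_y)^{\mathsf T}b|\le C_\eta\sqrt{s\ell/n}.$$

For large $C_\kappa$, the right side is at most $\min\{\eta,1/(4L)\}$. In particular $\widehat c_y\ne0$, so $\widehat c_y=\widehat c_i$ for the largest $Y_i\le y$.

For this $i$, one of $\pm z^*$ is feasible for (2.3), where $z^*=(-u_0,B)$. For $z'\in\mathcal K$, A1 gives

$$|z'^{\mathsf T}M_\chi z^*|\le\eta\,\mathsf E\{\chi(U)|z'^{\mathsf T}\bar X|\}\le Ca\eta .$$

Thus the optimal value is at most $C(a+1)\eta$. Take $z'$ equal to the solution $(\widehat\alpha,\widehat b)$ and use (5.1). This gives $\|(I-P_B)\widehat b\|^2\le C\eta$. The constraint gives $1/(4L)\le c_y^{\mathsf T}\widehat b\le C\|\widehat b\|$. So this candidate also has $\delta\le C\sqrt\eta$.

In both cases, choose $\eta$ with $C\sqrt\eta\le\kappa$. □

For the local analysis, write $f_0(x)=m(B^{\mathsf T}x)$ and $e(f)=\|f(X)-f_0(X)\|_2$. Limits in the next two lemmas are along arbitrary sequences of models that satisfy A1–A4.

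**Lemma 5.1** Fix $C_3$. If $h_k\in\mathcal G(C_3)$ and $\|h_k(U)\|_2\to0$, then $\|\nabla h_k(U)\|_4\to0$. The same holds with $U$ replaced by $B_k'^{\mathsf T}X$, if $\delta(B_k')\to0$.

**Proof** The laws of $U$ are tight and have densities at most $L$. Along a subsequence they converge weakly to a law $\pi$ with a density, and $h_k\to h$ in $C^1$ on compact sets. Then $\int h^2d\pi=0$. The gradient of $h$ vanishes Lebesgue-almost everywhere on $\{h=0\}$, and hence $\pi$-almost everywhere. So $\|\nabla h_k(U)\|_4\to0$ along the subsequence, which suffices.

The second claim follows from (F1), because $h_k$ and $\nabla h_k$ are Lipschitz and $\mathcal G(C_3)$ is invariant under rotations. □

**Lemma 5.2 (Stability)** For every $C_3$ there is $C$ such that $\delta(B')\le C\,e\{g(B'^{\mathsf T}\cdot)\}$ for all $g\in\mathcal G(C_3)$ and all $B'$ with orthonormal columns.

**Proof** Otherwise there is a sequence with $e/\delta\to0$. Since $\delta\le\sqrt d$, we have $e\to0$, and then $\delta\to0$ by A4.

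Rotate $B'$ and $g$ so that $\Delta=B'-B$ has norm at most $\sqrt2\delta$. Note that $\|(I-P_B)\Delta\|_F=\delta$. The function $h=g-m$ satisfies $\|h(U)\|_2\le e+C\delta\to0$. Taylor's formula, Hölder's inequality and Lemma 5.1 give

$$g(B'^{\mathsf T}X)-m(U)=h(U)+\nabla m(U)^{\mathsf T}\Delta^{\mathsf T}X+o(\delta)\quad\text{in }L^2 .$$

Take the conditional variance given $U$ on the event $U\in J$. By A1 and A3, the sum of the first two terms on the right has second moment at least

$$L^{-2}\int_J\|(I-P_B)\Delta\nabla m(u)\|^2du\ge L^{-3}\delta^2 .$$

This contradicts $e/\delta\to0$. □

Let $\mathcal R(f)$ and $\mathcal R_n(f)$ be the population and sample means of $\rho_\tau\{Y-f(X)\}-\rho_\tau\{Y-f_0(X)\}$. The difference is integrable without moment conditions on $Y$. We consider functions

$$f(x)=g(B'^{\mathsf T}x)+\nabla g'(B'^{\mathsf T}x)^{\mathsf T}\Delta^{\mathsf T}x,\qquad g,g'\in\mathcal S,\ \ B'\text{ trimmed}.\tag{5.2}$$

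We have $\mathcal R(f)=\mathsf E\int_0^{f-f_0}\{\mathsf P(\epsilon\le v|X)-\tau\}dv$. So A2 gives

$$c\,\mathsf E\min\{(f-f_0)^2,|f-f_0|\}\le\mathcal R(f)\le Ce(f)^2 .$$

Let $W$ denote the second term in (5.2). On $\{|W|\le1\}$ the difference $f-f_0$ is bounded, and on $\{|W|>1\}$ its square is at most $CW^4$. Therefore

$$c\,e(f)^2-C\|\Delta\|_F^4\le\mathcal R(f)\le Ce(f)^2 .\tag{5.3}$$

Let $\mathcal F(t)$ consist of the functions (5.2) with $\Delta\in\mathcal D(t)$ and $e\{g(B'^{\mathsf T}\cdot)\}\le t$.

**Lemma 5.3** Fix $C_3$, and let $n$ be large and $\varepsilon_n\le1$. With probability at least $1-1/n$,

$$\sup_{f\in\mathcal F(t)}|\mathcal R_n(f)-\mathcal R(f)|\le Ct\varepsilon_n\qquad\text{for all }t\in[\varepsilon_n,C_3].$$

**Proof** It suffices to treat $O(\log n)$ dyadic values of $t$. Put $k=2\ell$ and let $\zeta_i$ be independent random signs. By symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12), the $L^k$ norm of the supremum is at most four times that of

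$$\sup_{f\in\mathcal F(t)}\Big|n^{-1}\sum_i\zeta_i(f-f_0)(X_i)\Big| .$$

We treat $g(B'^{\mathsf T}x)-f_0(x)$ and $\nabla g'(B'^{\mathsf T}x)^{\mathsf T}\Delta^{\mathsf T}x$ separately. The second is linear in $\Delta$. By (F2), at the cost of a factor two, we may assume that $\Delta$ has at most $2sd$ nonzero entries.

Each of the two families is now indexed by a choice of supports and by $O(s+K)$ bounded real parameters. A change of at most $n^{-C}$ in each parameter changes the function by at most $n^{-2}(1+\max_jx_j^2)$. The $L^k$ norm of this bound is $O(1/n)$. Each family may therefore be replaced by a finite subset with log-cardinality at most $C(s\ell+K\log n)\le Cn\varepsilon_n^2$.

Members of the first family are bounded by $C$ and have $L^2$ norm at most $t$. Members of the second have sub-Gaussian norm at most $Ct$. Since $k\le Cn\varepsilon_n^2$, the Bernstein and Hoeffding inequalities bound the $L^k$ norm of the maximum by $C(t\varepsilon_n+\varepsilon_n^2)$. Markov's inequality gives failure probability at most $\exp(-k)\le n^{-2}$ for each $t$. □

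**Proof of Theorem 3.1** By increasing $C_1$ we may make $\varepsilon_n$ as small as we wish. We work on the events of Lemmas 2.2 and 5.3, with $\kappa$ chosen at the end.

*Comparison of fits.* For functions (5.2) with $\Delta=0$, (5.3) and Lemma 5.3 give

$$c\,e(f)^2-C\varepsilon_n^2\le\mathcal R_n(f)\le Ce(f)^2+C\varepsilon_n^2 .$$

Thus, for two such functions,

$$\mathcal R_n(f)\le\mathcal R_n(f')\quad\Longrightarrow\quad e(f)\le C\{e(f')+\varepsilon_n\}.\tag{5.4}$$

By (F1) and the approximation property of $\mathcal S$, every trimmed $B'$ admits some $g\in\mathcal S$ with error at most $C\{\delta(B')+\varepsilon_n\}$. Here we use $w^2\le\varepsilon_n$ and $\mathsf P(\|B'^{\mathsf T}X\|>\log n)\le Cn^{-2}$. By (5.4),

$$\text{the fit of }B'\text{ has error at most }C\{\delta(B')+\varepsilon_n\}.\tag{5.5}$$

*One pass of Step 2.* Let $e$ be the error of the current pair $(\tilde g,\tilde B)$. Put $t=e+\varepsilon_n$ and $V=\tilde B^{\mathsf T}X$. In this part, $o(\cdot)$ refers to $t\to0$ and is uniform over all models satisfying the assumptions.

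By Lemma 5.2 and (F1), we can write $f_0(x)=m_*(B_*^{\mathsf T}x)$, where $B_*$ and $m_*$ are rotations of $B$ and $m$, and $\Delta_*=B_*-\tilde B$ has norm at most $C_4t$ with $C_4\ge1$. The matrix $\Delta_*$ has at most $2s$ nonzero rows. For small $t$ the grid contains a radius $r\in[C_4t,2C_4t]$, and then $\Delta_*\in\mathcal D(r)$.

Since $\|\tilde g(V)-m_*(V)\|_2\le Ct$, Lemma 5.1 gives $\|\nabla\tilde g(V)-\nabla m_*(V)\|_4=o(1)$. Let $g_*\in\mathcal S$ be the spline approximation to $m_*$, and put

$$f_1=g_*(V)+\nabla\tilde g(V)^{\mathsf T}\Delta_*^{\mathsf T}X .$$

This function is feasible for (3.1) and lies in $\mathcal F(Ct)$. Taylor's formula gives $e(f_1)\le o(t)+C\varepsilon_n$.

Let $(g_2,\Delta_2)$ solve (3.1) for this $r$, and let $f_2$ be the corresponding function. It lies in $\mathcal F\{e(f_2)+Ct\}$. Using $\mathcal R_n(f_2)\le\mathcal R_n(f_1)$, (5.3) and Lemma 5.3, we obtain

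$$e(f_2)^2\le o(t^2)+Ct\varepsilon_n+C\varepsilon_ne(f_2).$$

Hence $e(f_2)\le o(t)+C\sqrt{t\varepsilon_n}$.

In particular $\|g_2(V)-\tilde g(V)\|_2\le Ct$, so Lemma 5.1 gives $\|\nabla g_2(V)-\nabla\tilde g(V)\|_4=o(1)$. Put $D=\tilde B+\Delta_2$. A second use of Taylor's formula gives $\|g_2(D^{\mathsf T}X)-f_2\|_2=o(t)$.

The singular values of $D$ lie in $[1/2,2]$. So $g_2(D^{\mathsf T}x)=g(B'^{\mathsf T}x)$, where $B'$ is an orthonormal basis of the columns of $D$ and $g\in\mathcal G(C)$. Lemma 5.2 now yields

$$\delta(B')\le o(t)+C\sqrt{t\varepsilon_n}.$$

By (F3), (5.5) and (5.4), the pair selected in Step 2 has error $e_{\rm new}\le o(t)+C\sqrt{t\varepsilon_n}+C\varepsilon_n$. It follows that there is a constant $t_0>0$ such that

$$e_{\rm new}\le e/2+C\varepsilon_n\qquad\text{whenever }e+\varepsilon_n\le t_0 .\tag{5.6}$$

*Conclusion.* By Lemma 2.2, (F3), (5.5) and (5.4), Step 1 returns a pair with error at most $C(\kappa+\varepsilon_n)$. Choose $\kappa$ small, and then $C_1\ge C_\kappa$ large, so that this error is below $t_0/2$ and (5.6) keeps it there. After $\lceil\log_2n\rceil$ passes the error is at most $C\varepsilon_n$. Lemma 5.2 gives the same bound for $\delta(\widehat B)$. □

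**Proof of Theorem 3.2** Row norms are unchanged by right multiplication by an orthogonal matrix. By (F1) and Theorem 3.1, $\big|\|\widehat B_j\|-\|B_j\|\big|\le\sqrt2C_2\varepsilon_n<\lambda$ for all $j$. This gives $\widehat A=A$. □

**Proof of Corollary 4.1** Take $\eta_0=1$. Assumption A2 is immediate, and Condition L follows from Lemma 2.1(a). If $\int_J\nabla m\nabla m^{\mathsf T}$ were singular, then $m$ would be constant on a segment through $u_0$, contrary to (2.1). This gives A3.

For A1, note that $X$ is sub-Gaussian and that its projections on subspaces of dimension at most $2d$ have uniformly bounded densities. The vector $B^{\mathsf T}X'$ lies in a fixed ball with probability at least $1/2$, so the density of $U$ is bounded below on $J$. The vector $(I-P_B)G$ is independent of $(X',U)$, which gives the lower bound on the conditional covariance. For $u\in J$, the law of $X'$ given $U=u$ has a bounded density with respect to the law of $X'$. Since $X=BU+(I-P_B)(X'+\sigma G)$, the upper bound follows.

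For A4, let $\delta(B')\ge\kappa$. Let $E$ be the span of the columns of $B$ and $B'$. There is a unit vector $z\in E$ with $B'^{\mathsf T}z=0$ and $\|B^{\mathsf T}z\|\ge\kappa/\sqrt d$. By A3 and A1, there is a ball $N\subset R^d$ with $\mathsf P(U\in N)\ge c$ on which the derivative of $m$ in the direction of $B^{\mathsf T}z$ has constant sign and magnitude at least $c$.

Let $g$ be measurable. On each line parallel to $z$, the value $g(B'^{\mathsf T}x)$ is constant. So the part of the line on which

$$B^{\mathsf T}x\in N\quad\text{and}\quad|m(B^{\mathsf T}x)-g(B'^{\mathsf T}x)|\le t$$

has length at most $Ct/\kappa$. The projection of $X$ on $E$ has a bounded density, and it lies in a ball of fixed radius with probability at least $1-c/4$. By Fubini's theorem, the displayed event has probability at most $c/4+Ct/\kappa$. Taking $t$ to be a small multiple of $\kappa$ gives $\mathsf E\{m(U)-g(B'^{\mathsf T}X)\}^2\ge c'\kappa^2$, which is A4. □
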